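\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sym}{\mathbf{sym}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\srk}{\operatorname{srank}}
\newcommand{\gr}{\operatorname{GR}}
\newcommand{\sr}{\operatorname{SR}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}

\title{The Rank of the Symmetric Embedding of a Tensor with Generic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding a matrix in a symmetric block matrix doubles its rank. Ragnarsson and Van Loan defined the analogous embedding $\sym(\cA)$ of an order-$d$ tensor and conjectured that it multiplies the rank by $d!$. Polarization shows that the factor is at most $2^{d-1}$. We prove that for every $d\ge 3$ there is a constant $c_d>0$ with the following property. If an $n\times\cdots\times n$ tensor $\cA$ is a sum of $r\le c_dn^{d-1}$ generic rank-1 tensors, then the rank and the symmetric rank of $\sym(\cA)$ are exactly $2^{d-1}r$, over $\RR$ and over $\CC$. Moreover, every minimal expansion of $\sym(\cA)$ splits into $r$ groups, one for each term of $\cA$. The range of $r$ is optimal up to the value of $c_d$. For $d\ge7$ and large $n$ the formula fails for almost every tensor of that size, because the factor drops to at most $d^2+o(1)$. The main tool is a compression theorem for rank: if the rank and dimensions of a tensor are $o(n^{d-1})$, then a generic transform to size $n\times\cdots\times n$ preserves its rank, up to a correction of relatively small slice rank.
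\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{RANK OF THE SYMMETRIC EMBEDDING}{RANK OF THE SYMMETRIC EMBEDDING}

\section{Introduction}

If $A=u_1v_1^T+\cdots+u_rv_r^T$ is a matrix of rank $r$, then
\begin{equation}\label{matrix}
\sym(A)=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}
=\frac12\sum_{i=1}^r\left(
\begin{bmatrix}u_i\\v_i\end{bmatrix}\begin{bmatrix}u_i\\v_i\end{bmatrix}^T-
\begin{bmatrix}u_i\\-v_i\end{bmatrix}\begin{bmatrix}u_i\\-v_i\end{bmatrix}^T\right)
\end{equation}
has rank $2r$. Each term of $A$ costs two symmetric terms, and none of them can be saved.

Ragnarsson and Van Loan \cite{RV} extended the embedding to tensors. If $\cA\in\RR^{n_1\times\cdots\times n_d}$, then $\sym(\cA)$ is the symmetric $d\times\cdots\times d$ block tensor that has the $d!$ transposes of $\cA$ in the positions indexed by permutations, and zeros elsewhere. They used it to turn singular values into eigenvalues. The effect on rank was left open, with the conjecture that $\rk(\sym(\cA))=d!\,\rk(\cA)$.

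The constant $d!$ is too large when $d\ge3$, because a classical polarization identity gives the upper bound $2^{d-1}\rk(\cA)$. This does not touch the substance of the conjecture, which is that the terms of $\cA$ must be paid for one at a time. In this paper we prove that they must, provided that they are generic and that their number is at most a fixed fraction of the largest possible rank. Suppose
\begin{equation}\label{A}
\cA=\cA_1+\cdots+\cA_r,\qquad \cA_i=a_{i1}\circ\cdots\circ a_{id},\qquad a_{il}\in\RR^{n_l},
\end{equation}
and let $n=\min n_l$. We call the factors $a_{il}$ \emph{generic} if their entries are algebraically independent over $\QQ$, as they are for almost every choice. Our main result, Theorem~\ref{main}, states that for $d\ge3$ and generic factors,
\begin{equation}\label{formula}
\rk(\sym(\cA))=\srk(\sym(\cA))=2^{d-1}\rk(\cA)
\qquad\mbox{if } r\le c_d\,n^{d-1}.
\end{equation}
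Here $\srk$ is the symmetric rank and $c_d>0$ depends only on $d$. The theorem also says that every minimal expansion of $\sym(\cA)$ is a union of expansions of $\sym(\cA_1),\ldots,\sym(\cA_r)$. Thus the terms of $\cA$ can be read off from any minimal expansion of its embedding. No $n\times\cdots\times n$ tensor has rank above $n^{d-1}$, so the exponent in (\ref{formula}) is best possible. The constant that our proof provides is very small.

The known cases of (\ref{formula}) lie at the bottom of this range. When $r=1$, the embedding is the permanent tensor, which corresponds to the monomial $x_1\cdots x_d$. Its symmetric rank is $2^{d-1}$ by a theorem of Ranestad and Schreyer \cite{RS}. Its rank was determined for $d=4$ by Han, Ju, and Kim \cite{HJK}, and recently for all $d$ in \cite{Perm}. The additivity theorem of Carlini, Catalisano, and Geramita \cite{CCG} for coprime monomials gives the symmetric rank when $r\le n$. There is no general principle that extends these results, since rank is not always additive on direct sums \cite{Shi} and does not always equal symmetric rank \cite{Lov}. Lower bounds obtained from the rank of a matrix that depends linearly on the tensor cannot exceed $O(n^{\lfloor d/2\rfloor})$ \cite{EGOW}, far short of $n^{d-1}$.

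Upper bounds are given in \S2, including one which shows that (\ref{formula}) needs some restriction on $r$. In \S3 we analyze short expansions of a block diagonal tensor whose blocks are permanents. Two lemmas based on transcendence degree are established in \S4. They are used in \S5 to show that an expansion of a generically compressed tensor can be lifted, approximately, to the original tensor. The approximation is removed in \S6, where (\ref{formula}) is proved. We close with some open questions.

The third-order case shows how these pieces fit together. For $\cA=u\circ v\circ w$, the analog of (\ref{matrix}) is
\[
\sym(\cA)=\frac14\left(x_{++}^{\circ3}-x_{+-}^{\circ3}-x_{-+}^{\circ3}+x_{--}^{\circ3}\right),
\qquad
x_{\pm\pm}=\begin{bmatrix}u\\ \pm v\\ \pm w\end{bmatrix}.
\]
These are the sign patterns that describe the eigenvectors of the embedding in \cite{RV}. Now let $\cA$ be $n\times n\times n$ with $r$ terms, where $r$ is a small multiple of $n^2$. We must show that $4r$ terms are needed, although every unfolding of $\sym(\cA)$ has rank at most $3n$.

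If each of the $3r$ factors had a coordinate of its own, then the embedding would be a direct sum of $r$ permanents, which has rank $4r$. The actual embedding is a compression of this direct sum. Given a short expansion of the compressed tensor, we look at a corner of size $m$, where $m\ll n$ and $m^2\gg r$. The corner involves few parameters. Nevertheless it very nearly determines the rest of the expansion as a \emph{linear} function of the compression matrices. These linear functions give an approximate expansion of the direct sum, and so at least $(4-\epsilon)r$ terms are needed.

To reach exactly $4r$ we have to deal with one more phenomenon. Take the obvious expansion and add a multiple of a fixed vector $y$ to the first factor of every term. The error is the outer product of $y$ with a matrix, so $3n$ further terms repair it. An expansion that is only slightly too long may therefore have no term in common with the obvious one. We first match the terms with those of $\cA$ modulo small subspaces such as the span of $y$. We then show that an expansion with at most $4r$ terms has no room for these perturbations.

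\section{Upper Bounds}

Throughout, $d\ge3$ is fixed and
\[
\rho=2^{d-1}.
\]
Constants may depend on $d$. Ranks are taken over $\CC$ unless they carry the subscript $\RR$. A symmetric expansion is a linear combination of powers $x^{\circ d}=x\circ\cdots\circ x$. For a real symmetric tensor, both $\rk_\RR$ and $\srk$ lie between $\rk$ and $\srk_\RR$. We therefore bound $\srk_\RR$ from above and $\rk$ from below.

\subsection{Expansions and Transforms}

An \emph{expansion} of $\cF$ is an identity
\[
\cF=\sum_{p=1}^s\cX_p,\qquad \cX_p=x_{p1}\circ\cdots\circ x_{pd},
\]
in which zero terms are allowed. It is \emph{minimal} if $s=\rk(\cF)$. Let $\cX_p^{(j)}$ be the outer product with the $j$th factor omitted. Expressing all of these tensors in a basis chosen from among them gives
\begin{equation}\label{span}
\rk(\cF)\le\dim\operatorname{span}\{\cX_1^{(j)},\ldots,\cX_s^{(j)}\}.
\end{equation}
In a minimal expansion the $\cX_p^{(j)}$ are thus linearly independent for each $j$. Consequently the vectors $x_{1j},\ldots,x_{sj}$ span the column space of the mode-$j$ unfolding of $\cF$.

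If $\cF\in\CC^{N_1\times\cdots\times N_d}$ and $\bB=(B_1,\ldots,B_d)$ with $B_j\in\CC^{N_j\times n}$, then the multilinear transform $\cF\cdot\bB$ is defined by linearity from
\[
(x_1\circ\cdots\circ x_d)\cdot\bB=B_1^Tx_1\circ\cdots\circ B_d^Tx_d .
\]
When the $B_j$ are vectors $v_j$ we write $\cF(v_1,\ldots,v_d)$, and a dot in place of $v_j$ leaves mode $j$ uncontracted. Transposes and orthogonal complements never involve conjugation.

\subsection{The Sign Expansion}

The \emph{permanent tensor} is
\[
\cP=\sum_{\pi\in S_d}e_{\pi(1)}\circ\cdots\circ e_{\pi(d)}\in\RR^{d\times\cdots\times d}.
\]
Let $\cD_r=\cP_1+\cdots+\cP_r$ be the block diagonal tensor of size $dr\times\cdots\times dr$ whose $i$th diagonal block $\cP_i$ is a copy of $\cP$. For $\cA$ as in (\ref{A}), let $\hat a_{il}\in\RR^{n_1+\cdots+n_d}$ have $a_{il}$ as its $l$th segment and zeros elsewhere. Let $M$ be the matrix with the $dr$ rows $\hat a_{il}^T$. The definition of the embedding says that
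\begin{equation}\label{symM}
\sym(\cA_i)=\cP_i\cdot(M,\ldots,M),\qquad \sym(\cA)=\cD_r\cdot(M,\ldots,M).
\end{equation}

\begin{lemma}\label{upper}
Every real order-$d$ tensor satisfies $\srk_\RR(\sym(\cA))\le\rho\,\rk_\RR(\cA)$. The same inequality holds for the complex ranks.
\end{lemma}

\begin{proof}
By (\ref{symM}) it is enough to recall the polarization identity \cite{Fis,Gly}
\begin{equation}\label{glynn}
\cP=\frac1\rho\sum_{\alpha\in\{\pm1\}^d,\ \alpha_1=1}\alpha_1\cdots\alpha_d\;\alpha^{\circ d}.
\end{equation}
An entry of the right side is $1$ if each of $2,\ldots,d$ occurs an odd number of times among its $d$ subscripts, and is $0$ otherwise. The condition holds exactly when the subscripts form a permutation.
\end{proof}

\subsection{Sharing Powers Among Terms}

When the rank is very large, the terms can share most of the work.

\begin{lemma}\label{ryser}
If $\cA\in\RR^{n_1\times\cdots\times n_d}$, then $\srk_\RR(\sym(\cA))\le d\,(n_1+1)\cdots(n_{d-1}+1)$.
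\end{lemma}

\begin{proof}
If $x$ has segments $u_1,\ldots,u_d$, then $\sym(\cA)(x,\ldots,x)=d!\,\cA(u_1,\ldots,u_d)$. We must write this form as a combination of $d$th powers. Inclusion and exclusion, as in Ryser's formula \cite{Rys}, gives
\[
(d-1)!\,y_1\cdots y_{d-1}=\sum_{J\subseteq\{1,\ldots,d-1\}}(-1)^{d-1-|J|}\Big(\sum_{l\in J}y_l\Big)^{d-1}.
\]
Apply this to the first $d-1$ variables in each monomial. The form becomes $\sum_f f^{d-1}g_f$, where each $g_f$ is linear and $f$ runs over the sums of at most one variable from each of $u_1,\ldots,u_{d-1}$. There are $(n_1+1)\cdots(n_{d-1}+1)$ such sums.

Choose distinct nonzero reals $\theta_1,\ldots,\theta_d$ whose reciprocals sum to zero. The derivative of $\prod_b(\theta-\theta_b)$ vanishes at $0$. On polynomials of degree at most $d$, the derivative at $0$ is therefore a linear combination of the values at the $\theta_b$. Hence $f^{d-1}g_f$ is a combination of the $d$ powers $(f+\theta_bg_f)^d$.
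\end{proof}

Almost every real $n\times\cdots\times n$ tensor has rank at least $n^{d-1}/d$, since a term has at most $dn$ parameters. For these tensors,
\begin{equation}\label{fail}
\srk_\RR(\sym(\cA))\le d^2(1+1/n)^{d-1}\rk(\cA).
\end{equation}
The factor is less than $2^{d-1}$ if $d\ge7$ and $n$ is large.

\section{Block Diagonal Permanents}

We need to know the rank of $\cD_r$ and also the shape of its nearly minimal expansions. Let $Z$ be the space of symmetric block diagonal matrices that have $r$ blocks of size $d\times d$ and a zero diagonal. It is spanned by the matrix slices of $\cD_r$ in any two modes. It contains no matrix of rank one.

\subsection{The Rank}

The first lemma measures how far a space spanned by rank-1 matrices must extend beyond $Z$.

\begin{lemma}\label{Z}
Suppose that $E$ is spanned by rank-1 matrices and contains a member of $Z$ with $b$ nonzero blocks. Then $\dim\,(E+Z)/Z\ge b$.
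\end{lemma}

\begin{proof}
Pick a nonzero entry in each of these blocks, and pass to the principal submatrix on the $2b$ indices involved. The image of $E$ is spanned by rank-1 matrices and contains a nonsingular matrix, so its dimension is at least $2b$. The image of $Z$ has dimension $b$.
\end{proof}

Given an expansion of $\cD_r$ and a set $J$ of modes, let $E(J)$ be the span of the partial outer products formed from the factors $x_{pj}$, $j\in J$. The next argument adapts that of Ranestad and Schreyer \cite{RS} to nonsymmetric expansions. The value of the rank for $r=1$ is due to \cite{Perm}.

\begin{theorem}\label{add}
For every expansion of $\cD_r$ and every $J$ with $1\le|J|\le d-1$,
\begin{equation}\label{chain}
\dim E(J)\ge r\left[\binom d{|J|}+\binom d{|J|-2}+\binom d{|J|-4}+\cdots\right].
\end{equation}
In particular, $\rk(\cD_r)=\rho r$.
\end{theorem}

\begin{proof}
Discard the zero terms. Let $Z(J)\subseteq E(J)$ be the span of the subtensors of $\cD_r$ obtained by fixing the subscripts outside $J$. It has a basis consisting of the symmetrized products of $|J|$ distinct coordinate vectors from a single block. Thus $\dim Z(J)=r\binom d{|J|}$. This proves (\ref{chain}) for $|J|=1$, and Lemma~\ref{Z} then gives the case $|J|=2$.

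Let $|J|\ge3$ and choose distinct $j,k\in J$. None of the matrices $x_{pj}x_{pk}^T$ lies in $Z$, so some linear functional vanishes on $Z$ and on none of them. Applying it in modes $j$ and $k$ maps $E(J)$ onto $E(J\setminus\{j,k\})$ and annihilates $Z(J)$. Therefore
\[
\dim E(J)\ge r\binom d{|J|}+\dim E(J\setminus\{j,k\}),
\]
and (\ref{chain}) follows by induction. For $|J|=d-1$ its right side is $\rho r$. The matching upper bound is (\ref{glynn}).
\end{proof}

\begin{corollary}\label{indep}
If $a_{1l},\ldots,a_{rl}$ are linearly independent for each $l$, then $\rk(\sym(\cA))=\srk_\RR(\sym(\cA))=\rho r$.
\end{corollary}

\begin{proof}
The matrix $M$ in (\ref{symM}) has a right inverse, so $\cD_r$ is a transform of $\sym(\cA)$.
\end{proof}

\subsection{Nearly Minimal Expansions}

We use the splitting theorem of Lovitz and Petrov \cite{LP}. Consider a list of at least two nonzero rank-1 tensors whose mode-$j$ factors span a space of dimension $m_j$. The theorem states that if the span of the list has dimension at most $\sum_j(m_j-1)$, then the list can be divided into two nonempty parts whose spans intersect in zero. It follows that if $\nu$ nonzero rank-1 tensors of order three sum to zero, and no nonempty proper sublist does, then
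\begin{equation}\label{LP}
\nu\ge m_1+m_2+m_3-1.
\end{equation}
Indeed, such a list cannot be divided in this way, and its span has dimension at most $\nu-1$.

\begin{theorem}\label{stable}
Suppose $\cD_r=\sum_{p=1}^s\cX_p$. For all but at most $3(s-\rho r)$ values of $i$ there is a set $G_i$ of exactly $\rho$ indices such that $\cP_i=\sum_{p\in G_i}\cX_p$. The sets $G_i$ can be taken disjoint.
\end{theorem}

\begin{proof}
We may discard the zero terms. We first find disjoint sets $G_i$, of unspecified size, for all but $2(s-\rho r)$ blocks.

Suppose $d\ge4$. Let $y_p\ne0$ be the class of $x_{p1}x_{p2}^T$ modulo $Z$, and put $z_p=x_{p3}\otimes\cdots\otimes x_{p,d-1}$. Then
\[
\sum_p y_p\circ z_p\circ x_{pd}=0.
\]
Partition the indices into minimal nonempty sets $G$ on which this sum vanishes. All slices of $\cX_G=\sum_{p\in G}\cX_p$ in the first two modes lie in $Z$. Say that $G$ \emph{touches} block $i$ if one of these slices is nonzero in that block, and let $b_G$ be the number of blocks that $G$ touches. A general combination of the slices is nonzero in all $b_G$ blocks. By Lemma~\ref{Z}, the $y_p$ with $p\in G$ span a space of dimension at least $\max(b_G,1)$. Summing (\ref{LP}) over the sets $G$ and using (\ref{chain}), we get
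\begin{align}
s&\ge\sum_{b_G\ge2}(b_G-1)+\dim E(\{3,\ldots,d-1\})+\dim E(\{d\})\nonumber\\
&\ge\sum_{b_G\ge2}(b_G-1)+(\rho-d)r+dr.\label{touch}
\end{align}
The sets with $b_G\ge2$ thus touch at most $2(s-\rho r)$ blocks in all. For any other block $i$, restrict the first two modes of $\cD_r=\sum_G\cX_G$ to that block. This shows that $\cP_i$ is the sum of those $\cX_G$ that touch only block $i$.

Suppose $d=3$. Identity (\ref{glynn}) remains true if each $\alpha$ is multiplied by $\operatorname{diag}(\theta,\theta',1/(\theta\theta'))$. Expand every $\cP_i$ in this way, with $2r$ parameters that are algebraically independent over the field generated by the entries of the $\cX_p$. Subtract these $4r$ new terms from the given expansion and partition the result into minimal vanishing sums.

The four new terms of a block are linearly independent. A nonempty proper partial sum of them is therefore a symmetric tensor that is not a multiple of $\cP$. It has a nonzero entry with a repeated subscript, and this entry is a rational multiple of a nonconstant Laurent monomial in $\theta,\theta'$. Neither the $\cX_p$ nor the new terms of other blocks can cancel it. Hence each minimal vanishing sum consists of the new terms of $b$ whole blocks and some number $s'$ of the $\cX_p$. If $b\ge1$, then (\ref{LP}) gives $s'+4b\ge9b-1$, that is, $s'\ge4b+(b-1)$. The numbers $b$ add up to $r$. So again at most $2(s-\rho r)$ blocks belong to sums with $b\ge2$.

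In either case, suppose that $r_0$ blocks have received a set $G_i$. By Theorem~\ref{add}, each $G_i$ has at least $\rho$ elements, and at least $\rho(r-r_0)$ terms are left over. So at most $s-\rho r$ of the sets have more than $\rho$ elements.
\end{proof}

\subsection{Errors of Small Slice Rank}

A tensor \emph{vanishes modulo} subspaces $S_j\subseteq\CC^{N_j}$ if its image in $(\CC^{N_1}/S_1)\otimes\cdots\otimes(\CC^{N_d}/S_d)$ is zero. Equivalently, its multilinear form vanishes on $S_1^\perp\times\cdots\times S_d^\perp$. The least value of $\sum_j\dim S_j$ for which this happens is the \emph{slice rank}, denoted by $\sr$.

\begin{lemma}\label{repair}
Let $\cD_r$ be padded with any number of zero slices. Suppose that
\[
\cD_r-\sum_{p=1}^sz_{p1}\circ\cdots\circ z_{pd}
\]
vanishes modulo subspaces $S_j$ that contain the added coordinate vectors, and let $t=\sum_j\dim S_j$. Then $s\ge\rho r-2\rho t$. If $s\le\rho r$, then for at least $r-8\rho t$ values of $i$ there are disjoint sets $G_i$ of $\rho$ indices and expansions
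\[
\cP_i=\sum_{p\in G_i}\ell_{p1}\circ\cdots\circ\ell_{pd},\qquad z_{pj}-\ell_{pj}\in S_j .
\]
The $\ell_{pj}$ have entries in any field over which the $z_{pj}$ and $S_j$ are defined.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the projection along $S_j$ onto a complementary coordinate subspace, and set $\ell_{pj}=\Pi_jz_{pj}$. These vectors give an expansion of the image of $\cD_r$ under $\Pi_1,\ldots,\Pi_d$. The projections move at most $t$ coordinate vectors in all, and so they change at most $t$ of the $\cP_i$. Adding at most $2\rho t$ terms therefore produces an expansion of $\cD_r$. Apply Theorems~\ref{add} and~\ref{stable}, and discard the sets $G_i$ that contain an added term.
\end{proof}

\section{Counting Parameters}

The matrices that we meet will be nearly generic but not exactly so. This section provides the means to work with them.

\subsection{Deficiency}

The symbol $\Bbbk$, with or without ornaments, denotes a finitely generated subfield of $\CC$. If $u$ is a list of $N$ complex numbers, such as the entries of several matrices, then its \emph{deficiency} over $\Bbbk$ is
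\[
\df(u/\Bbbk)=N-\operatorname{trdeg}_\Bbbk\Bbbk(u).
\]
We use the following standard facts; see \cite{Eis}.
\begin{enumerate}
\item[(D1)] $\df(u,v/\Bbbk)=\df(u/\Bbbk)+\df(v/\Bbbk(u))$.
\item[(D2)] Adjoining $\nu$ numbers to $\Bbbk$ raises a deficiency by at most $\nu$. An algebraic extension does not change it.
\item[(D3)] The codimension of a nonempty algebraic set defined over $\Bbbk$ is the least deficiency over $\Bbbk$ of one of its points.
\item[(D4)] As $\partial$ runs over the derivations of $\CC$ that vanish on $\Bbbk$, the vectors $\partial u$ form a subspace of codimension $\df(u/\Bbbk)$. Such derivations preserve every subspace defined over $\Bbbk$.
\item[(D5)] Give the variables positive weights, and consider polynomials of weight at most $w$ that have a common zero. Replacing each by its part of weight $w$ does not raise the codimension of the zero set.
\end{enumerate}
The last fact holds because an ideal and its initial ideal have the same dimension.

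\subsection{Transforms That Annihilate a Tensor}

The \emph{geometric rank} \cite{KMZ} of a tensor $\cT$ of order $e\ge2$ is
\[
\gr(\cT)=\operatorname{codim}\{(v_1,\ldots,v_{e-1}):\cT(v_1,\ldots,v_{e-1},\cdot)=0\}.
\]
It is clear from the definition that a block diagonal tensor with $w$ nonzero blocks has geometric rank at least $w$.

\begin{lemma}\label{kill}
Let $\Lambda$ be a $q$-dimensional space of tensors of order $e\ge2$, where $q\ge1$. Suppose that every nonzero member has geometric rank at least $t$. Then the tuples $\bB=(B_1,\ldots,B_e)$ of $n$-column matrices with $\cT\cdot\bB=0$ for all $\cT\in\Lambda$ form a set of codimension at least
\[
\min\{\,tn/3,\ qn^e/2\,\}.
\]
\end{lemma}

\begin{proof}
Write the codimension as $\kappa n$ and assume $\kappa<qn^{e-1}/2$. We show that $t\le3\kappa$. Let $\Bbbk$ contain the entries of a basis $\cT_1,\ldots,\cT_q$, and take a point $\bB$ of the set with $\df(\bB/\Bbbk)=\kappa n$. Denote column $a$ of $B_j$ by $b_{j,a}$, and consider the $qn^{e-1}$ vectors
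\[
f(\mathbf a,\tau)=\cT_\tau(b_{1,a_1},\ldots,b_{e-1,a_{e-1}},\cdot).
\]
They are defined over $\Bbbk(B_1,\ldots,B_{e-1})$ and are orthogonal to all $n$ columns of $B_e$. By (D1) and (D3), their span has dimension at most $\kappa$.

Give the entries of $b_{j,a}$ the weight $an^{j-1}$, so that different $\mathbf a$ have different total weights. Order the pairs $(\mathbf a,\tau)$ by increasing weight and then by $\tau$. Call a pair a \emph{pivot} if its vector is not in the span of the earlier ones. There are at most $\kappa$ pivots, and every other vector is a combination of earlier pivot vectors.

Adding the same number modulo $n$ to all components of $\mathbf a$ divides the pairs into $qn^{e-2}$ classes of size $n$. Some class contains $\nu\ge n/2$ pairs that are not pivots. The $\nu$ corresponding linear relations have at most $\nu\kappa$ coefficients. Fix these coefficients and regard the relations as polynomial equations in $B_1,\ldots,B_{e-1}$. By (D2) and (D3), their zero set has codimension at most $\kappa n+\nu\kappa\le3\nu\kappa$.

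The part of highest weight in the relation for $(\mathbf a,\tau)$ has the form
\[
\cT(b_{1,a_1},\ldots,b_{e-1,a_{e-1}},\cdot)=0,
\]
where $\cT$ is $\cT_\tau$ minus a combination of $\cT_1,\ldots,\cT_{\tau-1}$ and so is nonzero. Different pairs in a class involve disjoint sets of columns. These $\nu$ systems therefore define a set of codimension at least $\nu t$. By (D5), $\nu t\le3\nu\kappa$.
\end{proof}

\subsection{From Geometric Rank to Slice Rank}

In order three, geometric rank and slice rank agree up to a constant factor \cite{CM}. This fails in higher order, as the outer product of two identity matrices shows. A bound on the rank restores a weaker connection. The differentiation step below is a variant of an argument of Flanders \cite{Fla} for spaces of matrices of bounded rank.

\begin{lemma}\label{slice}
If $\cE$ has order $d$, $\rk(\cE)\le\sigma$, and $\gr(\cE)\le g$, then for every positive integer $c$,
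\[
\sr(\cE)\le d\sigma/c+2c^{d-2}g .
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma=\rk(\cE)$. A minimal expansion provides linear maps $L_j$ into $\CC^\sigma$ such that $\cE(v_1,\ldots,v_d)$ is the sum of the entries of $L_1v_1*\cdots*L_dv_d$, where $*$ is the entrywise product. Let these maps be defined over $\Bbbk$. A product of subspaces will mean the span of the products of their members.

Take $(v_1,\ldots,v_{d-1})$ of deficiency at most $g$ with $\cE(v_1,\ldots,v_{d-1},\cdot)=0$. By (D1) and (D3), both the deficiency of $(v_2,\ldots,v_{d-1})$ and the rank of the matrix $\cE(\cdot,v_2,\ldots,v_{d-1},\cdot)$ are at most $g$. The cone on which this matrix has rank at most $g$ thus has an irreducible component $Y$ of codimension at most $g$.

Consider arrays of vectors $v_{j,a}$, for $2\le j\le d-1$ and $1\le a\le c$, such that every selection $(v_{2,a_2},\ldots,v_{d-1,a_{d-1}})$ lies in $Y$. They form an intersection of $c^{d-2}$ irreducible cones, each of codimension at most $g$. We can therefore choose such an array with deficiency at most $g'=c^{d-2}g$ over $\Bbbk$. Let $V_j$ be the span of $v_{j,1},\ldots,v_{j,c}$. Intersecting the null spaces of the $c^{d-2}$ matrices gives a subspace $H_d$ of codimension at most $g'$ such that
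\begin{equation}\label{Hd}
\cE(\CC^{N_1},V_2,\ldots,V_{d-1},H_d)=0 .
\end{equation}

Starting with $U_1=\CC^{N_1}$, we construct subspaces $U_j\subseteq U_{j-1}$ and $H_j\subseteq\CC^{N_j}$ for $j=2,\ldots,d-1$ such that
\begin{equation}\label{absorb}
L_1U_j*L_jH_j\subseteq L_1U_{j-1}*L_jV_j .
\end{equation}
The space $U_j$ will be defined over the field $\Bbbk_j$ obtained by adjoining to $\Bbbk=\Bbbk_1$ the vectors of the array in modes $2,\ldots,j$. The spaces
\[
W_a=L_1U_{j-1}*L_j\operatorname{span}\{v_{j,1},\ldots,v_{j,a}\}
\]
increase within $\CC^\sigma$, so $\dim W_a/W_{a-1}\le\sigma/c$ for some $a$. For this $a$ put $v=v_{j,a}$ and
\[
U_j=\{u\in U_{j-1}:L_1u*L_jv\in W_{a-1}\}.
\]
Its codimension in $U_{j-1}$ is at most $\sigma/c$. Let $H_j$ consist of the vectors $\partial v$, where $\partial$ is a derivation that vanishes on $\Bbbk_{j-1}(v_{j,1},\ldots,v_{j,a-1})$. Such a derivation preserves $U_{j-1}$ and $W_{a-1}$. So for $u\in U_j$,
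\[
L_1u*L_j\partial v\ \in\ -L_1\partial u*L_jv+W_{a-1}\ \subseteq\ W_a ,
\]
which proves (\ref{absorb}). By (D4) and (D1), the codimensions of $H_2,\ldots,H_{d-1}$ add up to at most $g'$.

Set $H_1=U_{d-1}$. Applying (\ref{absorb}) for $j=d-1,\ldots,2$ and then (\ref{Hd}) gives $\cE(H_1,\ldots,H_d)=0$. The total codimension is at most $(d-2)\sigma/c+2g'$.
\end{proof}

\section{Rank and the Multilinear Transform}

An expansion of $\cF$ yields an expansion of $\cF\cdot\bB$ with the same number of terms. We now show that, for nearly generic $\bB$, this step can almost be reversed.

\subsection{Lifting an Expansion}

The first result applies when most of the rank is already present in a small leading subtensor.

\begin{lemma}\label{lift}
For each $0<\epsilon<1$ there is an $\eta\in(0,\epsilon)$, with $1/\eta$ an integer, for which the following holds. Let $\cF\in\Bbbk^{N_1\times\cdots\times N_d}$, let each $B_j$ have $n$ columns, and let $\cF\cdot\bB=\sum_{p=1}^s\cX_p$. Suppose that
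\[
s,\ \rk(\cF),\ N_1,\ldots,N_d\ \le\ \sigma\ \le\ n^{d-1},\qquad \df(\bB/\Bbbk)\le\eta\sigma n .
\]
Suppose also that the leading subtensor of $\cF\cdot\bB$ of size $m=\lfloor\eta n\rfloor$ has rank at least $s-\eta\sigma$.

Pad $\cF$ with $\lfloor\eta\sigma\rfloor$ zero slices in each mode. Then we can append as many rows to each $B_j$, and find a field $\Bbbk_0\supseteq\Bbbk$ and vectors $z_{pj}$ with entries in $\Bbbk_0$, so that the enlarged matrices satisfy
\[
x_{pj}=B_j^Tz_{pj},\qquad \df(\bB/\Bbbk_0)\le\epsilon\sigma n,\qquad
\sr\Big(\cF-\sum_{p=1}^sz_{p1}\circ\cdots\circ z_{pd}\Big)\le\epsilon\sigma .
\]
\end{lemma}

\begin{proof}
Let $c=\lceil4d/\epsilon\rceil$ and choose $\eta$ with $12(3d+1)c^{d-2}\eta\le\epsilon$. Let $\bar B_j$ consist of the first $m$ columns of $B_j$, and let $\bar\cX_p$ be formed from the first $m$ entries of each $x_{pj}$. Adjoin all of these entries to $\Bbbk$ to obtain $\Bbbk_0$. There are at most $2dm\sigma$ of them.

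For each $j$, let $\Omega_j$ be the space of pairs $(v,y)\in\CC^{N_j}\times\CC^s$ that satisfy
\[
\cF\cdot(\bar B_1,\ldots,\bar B_{j-1},v,\bar B_{j+1},\ldots,\bar B_d)=\sum_{p=1}^sy_p\,\bar\cX_p^{(j)} .
\]
It is defined over $\Bbbk_0$. By (\ref{span}) and the assumption on the leading subtensor, its members with $v=0$ form a space of dimension at most $\eta\sigma$. Hence there are matrices $L_j$ and $L_j'$ over $\Bbbk_0$, the second with $\lfloor\eta\sigma\rfloor$ columns, such that every member of $\Omega_j$ satisfies $y=L_jv+L_j'v'$ for some $v'$.

Column $a$ of $B_j$, paired with the vector of $a$th entries of $x_{1j},\ldots,x_{sj}$, belongs to $\Omega_j$. Append the corresponding $v'$ to that column, and let $z_{pj}^T$ be row $p$ of $[\,L_j\ L_j'\,]$. Then $x_{pj}=B_j^Tz_{pj}$. By (D1) and (D2), the enlarged matrices have deficiency at most $\kappa n$ over $\Bbbk_0$, where $\kappa=(3d+1)\eta\sigma\le\epsilon\sigma/12$.

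The tensor $\cE=\cF-\sum_pz_{p1}\circ\cdots\circ z_{pd}$ is defined over $\Bbbk_0$ and satisfies $\cE\cdot\bB=0$. Since $\kappa n<n^d/2$, it follows from (D3) and Lemma~\ref{kill} with $q=1$ that $\gr(\cE)\le3\kappa$. Since $\rk(\cE)\le2\sigma$, Lemma~\ref{slice} gives $\sr(\cE)\le2d\sigma/c+6c^{d-2}\kappa\le\epsilon\sigma$.
\end{proof}

\subsection{The Compression Theorem}

We say that $\bB$ has \emph{defect at most $\gamma$} over $\Bbbk$ if, for every $m\le n$, the first $m$ columns of $B_1,\ldots,B_d$ together have deficiency at most $\gamma m$ over $\Bbbk$. Generic matrices have defect zero.

\begin{theorem}\label{compress}
For each $0<\epsilon<1$ there is a $\delta>0$ for which the following holds. Let $\cF\in\Bbbk^{N_1\times\cdots\times N_d}$ and suppose that
\[
\rk(\cF),\ N_1,\ldots,N_d\ \le\ \sigma\ \le\ \delta n^{d-1}.
\]
If the $n$-column matrices $\bB$ have defect at most $\delta\sigma$ over $\Bbbk$, then $\cF=\cF'+\cE$, where
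\[
\rk(\cF')\le\rk(\cF\cdot\bB),\qquad\sr(\cE)\le\epsilon\sigma .
\]
\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{lift} and put $\delta=(\eta^{1/\eta}/2)^{d-1}$. For $0\le i\le1/\eta$ let $m_i=\lfloor\eta^in\rfloor$. Then $m_{i+1}=\lfloor\eta m_i\rfloor$ and $\sigma\le m_i^{d-1}$. Let $s_i$ be the rank of the leading subtensor of $\cF\cdot\bB$ of size $m_i$. Because $\sigma\ge s_0\ge s_1\ge\cdots\ge0$, there is an $i<1/\eta$ with $s_{i+1}\ge s_i-\eta\sigma$. Apply Lemma~\ref{lift} to the first $m_i$ columns and a minimal expansion of that subtensor. Deleting the padding raises neither rank nor slice rank.
\end{proof}

\section{The Rank of $\sym(\cA)$}

Theorem~\ref{compress} and Lemma~\ref{repair} show that a generic transform of $\cD_r$ has rank $(1-o(1))\rho r$ when $r=o(n^{d-1})$. In this section we obtain the exact value and transfer it to the symmetric embedding.

Consider an expansion
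\begin{equation}\label{short}
\cD_r\cdot\bB=\sum_{p=1}^s\cX_p,\qquad s\le\rho r,\qquad B_j\in\CC^{dr\times n},
\end{equation}
and subspaces $\bK=(K_1,\ldots,K_d)$ of $\CC^n$. A set $I$ of blocks is \emph{matched modulo $\bK$} if for $i\in I$ there are disjoint sets $G_i$ of $\rho$ indices and expansions
\[
\cP_i=\sum_{p\in G_i}\cL_p,\qquad\cL_p=\ell_{p1}\circ\cdots\circ\ell_{pd},
\]
such that each \emph{error} $h_{pj}=x_{pj}-B_j^T\ell_{pj}$ lies in $K_j$. These expansions are minimal. So the $\ell_{pj}$ with $p\in G_i$ are supported in block $i$, and the $\cL_p^{(j)}$ with $p\in G_i$ are linearly independent. At most $\rho(r-|I|)$ terms lie outside the sets $G_i$, and we call them the \emph{leftover} terms.

To study the errors in mode $j$, define for $\lambda\in\CC^n$ the order-$(d-1)$ tensor
\[
\cT_{j,\lambda}=\sum_{i\in I}\sum_{p\in G_i}(\lambda^Th_{pj})\,\cL_p^{(j)} .
\]
It is block diagonal. Let $w_j(\lambda)$ be the number of $i\in I$ such that $\lambda^Th_{pj}\neq0$ for some $p\in G_i$. This is the number of nonzero blocks, and so
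\begin{equation}\label{weight}
\gr(\cT_{j,\lambda})\ge w_j(\lambda).
\end{equation}

\subsection{Matching Half of the Blocks}

Lifting matches most of the blocks, but it places no useful bound on the span of the errors. A second use of Lemma~\ref{kill} supplies one.

\begin{lemma}\label{half}
There is a $\delta_0>0$ with the following property. If $1\le r\le\delta_0n^{d-1}$ and $\bB$ has defect at most $\delta_0r$ over $\QQ$, then in every expansion {\rm(\ref{short})} at least $r/2$ blocks are matched modulo subspaces of dimension at most $r/(2n)^{d-2}$.
\end{lemma}

\begin{proof}
Put $\sigma=\rho r$, which bounds $s$ and the rank and dimensions of $\cD_r$. Let $\epsilon$ be a small constant, to be fixed at the end, and take $\eta$ from Lemma~\ref{lift}. If $\delta_0$ is small enough in terms of $\epsilon$, then Theorem~\ref{compress} applies to the first $\lfloor\eta n\rfloor$ columns with $\eta/(2\rho)$ in place of $\epsilon$. By Lemma~\ref{repair}, the leading subtensor of that size has rank at least $\rho r-\eta\sigma$.

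We may therefore apply Lemma~\ref{lift}, and we continue to write $B_j$ for the enlarged matrices. The tensor $\cD_r-\sum_pz_{p1}\circ\cdots\circ z_{pd}$ vanishes modulo subspaces $S_j$ that contain the added coordinate vectors and have total dimension $t\le(d+1)\epsilon\sigma$. These requirements on the $S_j$ are algebraic conditions over $\Bbbk_0$. After a finite extension of $\Bbbk_0$, we may thus assume that the $S_j$ are defined over it. Lemma~\ref{repair} now gives a set $I$ of at least $r-8\rho t$ blocks, together with sets $G_i$ and vectors $\ell_{pj}$ over $\Bbbk_0$. The errors are $h_{pj}=B_j^T(z_{pj}-\ell_{pj})$, where $z_{pj}-\ell_{pj}\in S_j$.

Form $\Bbbk_1$ by adjoining to $\Bbbk_0$ the following vectors: the images under $B_j^T$ of a $\Bbbk_0$-basis of $S_j$, the factors of the leftover terms, and the rows of the $B_j$ that belong to blocks outside $I$. These are $O(t)$ vectors of length $n$. Hence the rows that belong to $I$ have deficiency at most $\kappa n$ over $\Bbbk_1$, where $\kappa=C\epsilon r$ and $C$ depends only on $d$. These rows satisfy
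\begin{equation}\label{affine}
\sum_{i\in I}\sum_{p\in G_i}\Big[(B_1^T\ell_{p1}+h_{p1})\circ\cdots\circ(B_d^T\ell_{pd}+h_{pd})-\cL_p\cdot\bB\Big]=\mathcal C,
\end{equation}
where $\mathcal C$ is the contribution of the other blocks minus the leftover terms. Both $\mathcal C$ and the $h_{pj}$ are defined over $\Bbbk_1$. Hold them fixed and regard the rows that belong to $I$ as variables. The solution set of (\ref{affine}) then has codimension at most $\kappa n$.

Fix $j$. Give weight $1$ to the variables in $B_j$ and weight $2$ to the others. The part of (\ref{affine}) of the largest possible weight, $2(d-1)$, is obtained by taking the error in mode $j$ and in no other mode. By (D5), the equations
\[
\cT_{j,\lambda}\cdot(B_1,\ldots,B_{j-1},B_{j+1},\ldots,B_d)=0\qquad\mbox{for all }\lambda\in\CC^n
\]
define a set of codimension at most $\kappa n$. Let $q=\lfloor2\kappa/n^{d-2}\rfloor+1$, so that $qn^{d-1}/2>\kappa n$. By (\ref{weight}) and Lemma~\ref{kill} with $e=d-1$, every $q$-dimensional subspace of $\CC^n$ contains a nonzero $\lambda$ with $w_j(\lambda)\le3\kappa$.

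The set where $w_j\le3\kappa$ is the union of the finitely many subspaces $K(I')^\perp$, where $I'\subseteq I$, $|I'|\le3\kappa$, and
\[
K(I')=\operatorname{span}\{h_{pj}:p\in G_i,\ i\in I\setminus I'\}.
\]
If all of these had codimension at least $q$, then a general $q$-dimensional subspace would meet each of them only in zero. So some $K(I')$ has dimension at most $q-1\le2\kappa/n^{d-2}$. Take it as $K_j$.

Removing the sets $I'$ obtained for $j=1,\ldots,d$ leaves at least $r-8\rho t-3d\kappa$ blocks that are matched modulo $\bK$. Both $t$ and $\kappa$ are $O(\epsilon r)$, so a sufficiently small $\epsilon$ gives the stated bounds.
\end{proof}

\subsection{Matching All of the Blocks}

Passing to a quotient costs little genericity, even if the subspace depends on $\bB$.

\begin{lemma}\label{quot}
Suppose that the entries of $\bB$ are algebraically independent over $\QQ$ and that each $K_j\subseteq\CC^n$ has dimension $\gamma<n$. Then there are $Q_j\in\CC^{n\times(n-\gamma)}$ with $\operatorname{null}(Q_j^T)=K_j$ such that any selection of rows of $(B_1Q_1,\ldots,B_dQ_d)$ has defect at most $d\gamma$ over $\QQ$.
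\end{lemma}

\begin{proof}
Take a basis of $K_j^\perp$ in reduced echelon form. Each column of $B_jQ_j$ is then a different column of $B_j$ plus a combination of $\gamma$ fixed other columns. Over the field generated by the fixed columns, $m$ columns of each $B_j$ can be recovered from $m$ columns of each $B_jQ_j$ and $d\gamma m$ coefficients. This bounds the deficiency by $d\gamma m$. By (D1), deleting rows cannot raise it.
\end{proof}

\begin{theorem}\label{exact}
There is a constant $c>0$ with the following property. If $r\le cn^{d-1}$ and the entries of $\bB$ are algebraically independent over $\QQ$, then every expansion {\rm(\ref{short})} has $s=\rho r$, and all $r$ blocks are matched with zero errors.
\end{theorem}

\begin{proof}
It suffices to match one block with zero errors, since we can then remove it along with its $\rho$ terms and use induction on $r$. So let $r\ge1$. Taking $c$ small forces $n$ to be large. The constants $C_1,C_2$ below do not depend on $c$.

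Choose a matched set $I$ of maximum size, subject to
\[
\dim K_j\le2|I|/n^{d-2},\qquad j=1,\ldots,d .
\]
The empty set qualifies. Enlarge each $K_j$ to dimension $\gamma=\lfloor2|I|/n^{d-2}\rfloor\le2cn$, and put $r'=r-|I|$. We claim that
\begin{equation}\label{few}
r'\le d\gamma/\delta_0 .
\end{equation}
Suppose not, and transform (\ref{short}) by the matrices $Q_j$ of Lemma~\ref{quot}. The blocks in $I$ cancel against their terms. What remains is an expansion with at most $\rho r'$ terms of a transform of $\cD_{r'}$. Its matrices have $n-\gamma\ge n/2$ columns and defect at most $d\gamma<\delta_0r'$. For small $c$, Lemma~\ref{half} matches at least $r'/2$ of these blocks modulo subspaces of dimension at most $r'/n^{d-2}$. The preimages of these subspaces under the $Q_j^T$ contain the $K_j$ and have dimension at most $2(|I|+r'/2)/n^{d-2}$. This contradicts the choice of $I$ and proves (\ref{few}).

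Next, enlarge each $K_j$ so that it contains the mode-$j$ factors of the leftover terms and the rows of $B_j$ that belong to blocks outside $I$. By (\ref{few}) we can do this with a common dimension
\[
\gamma_1\le\gamma+(\rho+d)r'\le C_1r/n^{d-2}\le n/2 .
\]
Take new matrices $Q_j$ from Lemma~\ref{quot}, with $n'=n-\gamma_1$ columns.

Fix $j$, and let $w$ be the number of blocks in $I$ that have a nonzero error in mode $j$. Choose $\lambda$ with $w_j(\lambda)=w$. Transform (\ref{short}) by $\lambda$ in mode $j$ and by $Q_k$ in each mode $k\ne j$. This annihilates the leftover terms, the blocks outside $I$, and the errors in the other modes. We are left with
\[
\cT_{j,\lambda}\cdot(B_kQ_k)_{k\ne j}=0 .
\]
The tensor $\cT_{j,\lambda}$ has at most $d^{d-1}r$ nonzero entries. Over the field that they generate, the matrices $B_kQ_k$ therefore have deficiency at most
\[
d\gamma_1n+d^{d-1}r\le C_2r ,
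\]
where we have used $d\ge3$. For small $c$ this is less than $(n')^{d-1}/2$. If $w>0$, then Lemma~\ref{kill} and (\ref{weight}) give $wn'/3\le C_2r$. In any case, $w\le6C_2r/n$.

Together with (\ref{few}), this shows that only $O(r/n)$ blocks lie outside $I$ or have a nonzero error in some mode. Since $n$ is large, this number is less than $r$, and some block is matched with zero errors.
\end{proof}

\subsection{Return to the Embedding}

The transform in (\ref{symM}) uses the same structured matrix in every mode. A second transform makes the modes independent.

\begin{theorem}\label{main}
For every $d\ge3$ there is a constant $c_d>0$ with the following property. Let $\cA=\cA_1+\cdots+\cA_r\in\RR^{n_1\times\cdots\times n_d}$ be a sum of rank-1 tensors with generic factors, let $n=\min n_l$, and suppose $1\le r\le c_dn^{d-1}$. Then, over both $\RR$ and $\CC$,
\[
\rk(\cA)=r,\qquad\rk(\sym(\cA))=\srk(\sym(\cA))=2^{d-1}r .
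\]
Every minimal expansion of $\sym(\cA)$, symmetric or not, can be partitioned into $r$ groups of $2^{d-1}$ terms whose sums are $\sym(\cA_1),\ldots,\sym(\cA_r)$.
\end{theorem}

\begin{proof}
Take $c\le1$ from Theorem~\ref{exact} and set $c_d=c/(2d)^{d-1}$. Then $n\ge2d$, and $m=\lfloor n/d\rfloor$ satisfies $r\le cm^{d-1}$. Suppose that $\sym(\cA)=\sum_{p=1}^s\cX_p$ is a complex expansion with $s\le\rho r$. Choose $m$-column matrices $\bQ=(Q_1,\ldots,Q_d)$ whose entries are algebraically independent over the field generated by the $a_{il}$ and the $x_{pj}$. By (\ref{symM}),
\[
\sum_{p=1}^s\cX_p\cdot\bQ=\cD_r\cdot(MQ_1,\ldots,MQ_d).
\]
Row $(i,l)$ of $[\,MQ_1\ \cdots\ MQ_d\,]$ is $a_{il}^T$ times an $n_l\times dm$ submatrix of $[\,Q_1\ \cdots\ Q_d\,]$, and this submatrix has full column rank. The entries of the $a_{il}$ are algebraically independent over $\QQ(\bQ)$. Hence so are the entries of the $MQ_j$.

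Theorem~\ref{exact} now gives $s=\rho r$ and a partition into sets $G_i$ of size $\rho$ such that
\[
\Big(\sum_{p\in G_i}\cX_p-\sym(\cA_i)\Big)\cdot\bQ=0 .
\]
Since $\bQ$ is generic over the entries of the tensor in parentheses, that tensor is zero. Finally, Lemma~\ref{upper} gives $\srk_\RR(\sym(\cA))\le\rho r$, and also $\rho r\le\rho\,\rk(\cA)$.
\end{proof}

Each group is a minimal expansion of $\sym(\cA_i)$. In any mode its factors therefore span the same space as $\hat a_{i1},\ldots,\hat a_{id}$, and $\cA_i$ itself is the $[1\ 2\ \cdots\ d]$ block of its sum. The proof also works, without change, when $M$ is a dense generic $dr\times n$ matrix. In the language of forms this gives the following.

\begin{corollary}
If $d\ge3$ and $r\le c_dn^{d-1}$, then a sum of $r$ products of $d$ generic linear forms in $n$ variables has Waring rank and tensor rank equal to $2^{d-1}r$.
\end{corollary}

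\section{Conclusions}

The matrix rule $\rk(\sym(A))=2\,\rk(A)$ extends to order $d$ with the factor $2^{d-1}$ for tensors with generic factors and rank at most $c_dn^{d-1}$. In this range, a minimal decomposition of the symmetric tensor $\sym(\cA)$ yields the decomposition of $\cA$. By (\ref{fail}), the rule breaks down for almost every large cubical tensor once $d\ge7$.

Two questions remain. The first is where the change occurs. Lemma~\ref{ryser} shows that the value $2^{d-1}r$ cannot persist beyond $r=d\,2^{1-d}(n+1)^{d-1}$, whereas our $c_d$ is far smaller than $d\,2^{1-d}$. The second is how small the ratio $\rk(\sym(\cA))/\rk(\cA)$ can be for special tensors. The lower bound $d$ is asserted in \cite{RV}; we have neither used nor verified it. No larger constant is possible. If $\cA$ is $n\times\cdots\times n\times n^{d-1}$ and its last unfolding is the identity matrix, then Lemma~\ref{ryser} bounds the ratio by $d(1+1/n)^{d-1}$.

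\begin{thebibliography}{99}

\bibitem{CCG}
{\sc E.~Carlini, M.~V. Catalisano, and A.~V. Geramita}, {\em The solution to the Waring problem for monomials and the sum of coprime monomials}, J. Algebra, 370 (2012), pp.~5--14.

\bibitem{CM}
{\sc A.~Cohen and G.~Moshkovitz}, {\em Structure vs. randomness for bilinear maps}, Discrete Anal., 2022.

\bibitem{EGOW}
{\sc K.~Efremenko, A.~Garg, R.~Oliveira, and A.~Wigderson}, {\em Barriers for rank methods in arithmetic complexity}, in Proc. 9th Innovations in Theoretical Computer Science Conference, 2018.

\bibitem{Eis}
{\sc D.~Eisenbud}, {\em Commutative Algebra with a View Toward Algebraic Geometry}, Springer, New York, 1995.

\bibitem{Fis}
{\sc I.~Fischer}, {\em Sums of like powers of multivariate linear forms}, Math. Mag., 67 (1994), pp.~59--61.

\bibitem{Fla}
{\sc H.~Flanders}, {\em On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp.~10--16.

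\bibitem{Gly}
{\sc D.~G. Glynn}, {\em The permanent of a square matrix}, European J. Combin., 31 (2010), pp.~1887--1891.

\bibitem{HJK}
{\sc J.~I. Han, J.-H. Ju, and Y.~Kim}, {\em Recursive Koszul flattenings of determinant and permanent tensors}, arXiv:2503.12032, 2025.

\bibitem{KMZ}
{\sc S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam}, {\em Geometric rank of tensors and subrank of matrix multiplication}, Discrete Anal., 2023.

\bibitem{Lov}
{\sc B.~Lovitz}, {\em A $27\times27\times27$ counterexample to Comon's conjecture}, arXiv:2609.28292, 2026.

\bibitem{LP}
{\sc B.~Lovitz and F.~Petrov}, {\em A generalization of Kruskal's theorem on tensor decomposition}, Forum Math. Sigma, 11 (2023), e27.

\bibitem{RV}
{\sc S.~Ragnarsson and C.~F. Van Loan}, {\em Block tensors and symmetric embeddings}, arXiv:1010.0707, 2010.

\bibitem{RS}
{\sc K.~Ranestad and F.-O. Schreyer}, {\em On the rank of a symmetric form}, J. Algebra, 346 (2011), pp.~340--342.

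\bibitem{Perm}
{\em Ranks of monomials and elementary symmetric polynomials}, preprint, arXiv:2612.34894, 2026.

\bibitem{Rys}
{\sc H.~J. Ryser}, {\em Combinatorial Mathematics}, Mathematical Association of America, 1963.

\bibitem{Shi}
{\sc Y.~Shitov}, {\em Counterexamples to Strassen's direct sum conjecture}, Acta Math., 222 (2019), pp.~363--379.

\end{thebibliography}

\end{document}
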